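\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Existence Proof for Cursed Sequential Equilibrium\\
in Finite Multi-Stage Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a one-page proof of the theorem of Fong, Lin and Palfrey that
every finite multi-stage game with observed actions has a $\chi$-cursed
sequential equilibrium, for every $\chi\in[0,1]$. The argument uses the logit
response of McKelvey and Palfrey and applies Brouwer's theorem to an explicit
self-map of a cube. The inequality $y\le e^y$ then bounds the gain from every
deviation at every information set. No perturbed game or best-response
correspondence is needed, and no game-theoretic result is assumed.
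\end{abstract}

\section{Introduction}

In the cursed equilibrium of \citet{ER}, players underestimate how much their
opponents' actions reveal about their opponents' types. \citet{FLP}, henceforth
FLP, carry this idea to dynamic games. In their \emph{cursed sequential
equilibrium} ($\chi$-CSE), each player at each stage gives weight $\chi$ to the
hypothesis that all opposing types behave alike, updates beliefs accordingly,
and plays optimally. The basic theorem of the theory, their Proposition~1, says
that a $\chi$-CSE exists in every finite multi-stage game with observed
actions.\footnote{Numbering and descriptions of proofs refer to the version
dated April 11, 2023. We have not compared it with the journal text.}

For $\chi>0$ the theorem is not a direct instance of the existence theorem of
\citet{KW}, because the strategies a player attributes to others depend on that
player's own beliefs. FLP therefore rebuild the classical argument. They force
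every action to have probability at least $\epsilon$, apply Kakutani's theorem
to the sequential best replies in the constrained game, and let $\epsilon$
vanish. Most of the work goes into the constrained optimization problems: their
solutions must exist, form convex sets, have a closed graph, and converge to
unconstrained solutions. The proof given here avoids these problems altogether.

Section~\ref{sec:model} states the model and records, in Lemma~\ref{lem:rec},
that cursed payoffs obey a one-step recursion when strategies are totally mixed.
Section~\ref{sec:exist} turns to existence, Proposition~\ref{prop:exist}. We give
each action a score, let players choose by a logit rule of precision $k$, and use
Brouwer's theorem to make each score equal to the perceived value of its action.
In a game with $T$ stages and at most $m$ actions per information set, no
deviation then gains more than $Tm/k$, so every limit point as $k\to\infty$ is a
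$\chi$-CSE. Section~\ref{sec:concl} concludes, and Appendix~\ref{app} contains
the complete proofs.

The closest antecedent is the logit agent quantal response equilibrium of
\citet{MP}, whose limits are sequential equilibria; see also \citet{Tu}. The use
of vanishing logit noise is their idea, and for $\chi=0$ our fixed points are
their equilibria.\footnote{We also recall that a working paper by Po-Hsuan Lin
and Yen Ling Tan, \emph{Cursed Job Market Signaling}, combines quantal response
with CSE to analyze experimental data. We could not consult it, and we claim no
priority for that combination as a model.} The other ingredients have precedents
too. Brouwer's theorem is applied to values under logit choice by \citet{DV}. Our
backward induction is the one behind the one-shot deviation principle
\citep{HJS}, with an error term added as in \citet{KL}; \citet[Appendix~B.7]{Xie}
sum logit errors in this way to obtain Bayesian Nash equilibria in the limit.
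Totally mixed profiles that are nearly optimal at all information sets are
central to \citet{MR}. Our contribution is to assemble these ideas into a short,
complete proof for all $\chi$. By comparison, the recent existence proofs of
\citet{CL} for sequential cursed equilibrium, a different concept, and of
\citet{CD} for sequential equilibrium both use perturbed strategy sets and
Kakutani's theorem.

\section{The Model}\label{sec:model}

The framework is that of FLP. Section~\ref{sub:games} describes the games and
Section~\ref{sub:cse} the solution concept.

\subsection{Multi-Stage Games with Observed Actions}\label{sub:games}

There are finitely many players. Player $i$ privately learns a type $\theta_i$ in
a finite set $\Theta_i$, and the profile $\theta=(\theta_i,\theta_{-i})$ has a
full-support prior $\mathcal F$, which may be correlated. Play lasts $T<\infty$
stages, starting from the empty history $h_\emptyset$. At a public history $h$ of
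length $|h|<T$, the players move simultaneously. Player $i$ chooses from a finite
nonempty set $A_i(h)$ that does not depend on types, and the profile
$a\in A(h)=\prod_i A_i(h)$ leads to the history $ha$. Histories $z$ of length $T$
are terminal and yield payoffs $u_i(z,\theta)$. Fix numbers $m$ and $M$ with
$|A_i(h)|\le m$ and $|u_i|\le M$ throughout the game.

A behavioral strategy $\sigma_i$ assigns a distribution
$\sigma_i(\cdot|h,\theta_i)$ on $A_i(h)$ to every type and non-terminal history.
A profile $\sigma$ is \emph{totally mixed} if all these probabilities are
positive. We write
$\sigma_{-i}(a_{-i}|h,\theta_{-i})=\prod_{j\ne i}\sigma_j(a_j|h,\theta_j)$.

\subsection{Cursed Sequential Equilibrium}\label{sub:cse}

An \emph{assessment} $(\mu,\sigma)$ consists of a strategy profile and a belief
$\mu_i(\cdot|h,\theta_i)\in\Delta(\Theta_{-i})$ for every $i$, $\theta_i$ and
$h$.\footnote{Beliefs at terminal histories are kept for convenience. They do not
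enter the equilibrium inequalities and may be discarded at the end.} It
determines the opponents' \emph{average} and \emph{perceived} strategies:
\begin{align*}
\bar\sigma_{-i}(a_{-i}|h,\theta_i)
 &=\sum_{\theta_{-i}}\mu_i(\theta_{-i}|h,\theta_i)\,
   \sigma_{-i}(a_{-i}|h,\theta_{-i}),\\
\sigma^\chi_{-i}(a_{-i}|h,\theta)
 &=\chi\,\bar\sigma_{-i}(a_{-i}|h,\theta_i)
   +(1-\chi)\,\sigma_{-i}(a_{-i}|h,\theta_{-i}).
\end{align*}
Players apply Bayes' rule to the perceived strategies. The mean of
$\sigma^\chi_{-i}$ under $\mu_i(\cdot|h,\theta_i)$ is
$\chi\bar\sigma_{-i}+(1-\chi)\bar\sigma_{-i}=\bar\sigma_{-i}$, so the rule takes
the following form.

\begin{definition}
An assessment follows the $\chi$-cursed Bayes' rule if
$\mu_i(\cdot|h_\emptyset,\theta_i)=\mathcal F(\cdot|\theta_i)$ and, whenever the
denominator is positive,
\begin{equation}\label{eq:bayes}
\mu_i(\theta_{-i}|ha,\theta_i)=
\frac{\mu_i(\theta_{-i}|h,\theta_i)\,\sigma^\chi_{-i}(a_{-i}|h,\theta)}
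     {\bar\sigma_{-i}(a_{-i}|h,\theta_i)} .
\end{equation}
The set of such assessments with $\sigma$ totally mixed is denoted $\Psi^\chi$.
The assessments in the closure of $\Psi^\chi$ are called $\chi$-consistent.
\end{definition}

Given an assessment, suppose that player $i$ considers using a behavioral
strategy $\tau_i$ from history $h$ onward. For a terminal history $z$ extending
$h$, let $\rho_i^\chi(z|h,\theta,\tau_i)$ be the product of
$\tau_i(a_i|g,\theta_i)\,\sigma^\chi_{-i}(a_{-i}|g,\theta)$ over the steps
$g\to ga$ leading from $h$ to $z$. For all other $z$, let it be zero. The
perceived payoff is
\begin{equation}\label{eq:U}
U_i(\tau_i|h,\theta_i)=\sum_{\theta_{-i}}\mu_i(\theta_{-i}|h,\theta_i)
\sum_z\rho^\chi_i(z|h,\theta,\tau_i)\,u_i(z,\theta).
\end{equation}
This is a polynomial in $(\mu,\sigma,\tau_i)$. As an expectation of $u_i$, it
lies in $[-M,M]$.

\begin{definition}
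A $\chi$-CSE is a $\chi$-consistent assessment $(\mu,\sigma)$ such that
$U_i(\tau_i|h,\theta_i)\le U_i(\sigma_i|h,\theta_i)$ for every player $i$, type
$\theta_i$, non-terminal history $h$ and behavioral strategy $\tau_i$.
\end{definition}

The deviation $\tau_i$ may differ from $\sigma_i$ at any number of histories. To
handle such deviations we use the law of iterated expectations. It remains valid
for a cursed player, who forecasts and updates with the same mistaken model.

\begin{lemma}\label{lem:rec}
If $(\mu,\sigma)\in\Psi^\chi$, then for all $i$, $\theta_i$, $\tau_i$ and
non-terminal $h$,
\[
U_i(\tau_i|h,\theta_i)=\sum_{a\in A(h)}\tau_i(a_i|h,\theta_i)\,
\bar\sigma_{-i}(a_{-i}|h,\theta_i)\,U_i(\tau_i|ha,\theta_i).
\]
\end{lemma}

\begin{proof}
The computation is in Appendix~\ref{app}.
\end{proof}

\section{Existence of $\chi$-CSE}\label{sec:exist}

We can now state FLP's theorem. The only results we take from elsewhere are the
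Bolzano--Weierstrass theorem and Brouwer's theorem, in the form that a continuous
map of a compact finite-dimensional cube into itself has a fixed point.

\begin{proposition}[Fong, Lin and Palfrey]\label{prop:exist}
Every finite multi-stage game with observed actions, as defined in
Section~\ref{sub:games}, has a $\chi$-CSE for each $\chi\in[0,1]$.
\end{proposition}

\begin{proof}
Appendix~\ref{app} gives the argument in three steps. Step~1 finds, for each $k$,
an assessment in $\Psi^\chi$ in which actions are chosen with probabilities
proportional to $\exp(k\times\text{perceived value})$. Step~2 shows that no
deviation from it gains more than $Tm/k$ at any information set. Step~3 lets
$k\to\infty$.
\end{proof}

The logit rule does two jobs. It makes every action possible, so that cursed
beliefs are defined and continuous on the whole cube of scores. It also makes
costly mistakes rare: the probability of an action times its loss is at most
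$1/k$. Since no strategy is ever forbidden, the estimate in Step~2 already covers
all deviations in the original game. Bayes' rule is used only before the limit,
where its denominators are positive, so off-path histories need no separate
treatment.

\bigskip
\noindent\textbf{Remark.} Lemma~\ref{lem:rec} and the induction in Step~2 are not
an extra cost of this approach. FLP treat it as straightforward that the set of
sequential best replies is nonempty and convex. Nonemptiness, however, requires a
single strategy that is optimal at all information sets at once. Convexity does
not come from concavity, since payoffs need not even be quasi-concave in a
player's own behavioral strategy.\footnote{Let one player choose $L$ or $R$
twice, earning $1$ if the choices agree and $0$ otherwise. ``Always $L$'' and
``always $R$'' earn $1$, while their midpoint earns $1/2$.} The usual
justification of both properties is a backward induction based on the same
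recursion. Here that induction is written out, and it is used once.

\section{Concluding Remarks}\label{sec:concl}

We have derived the existence of $\chi$-CSE in finite multi-stage games with
observed actions from one identity, one continuous map and one estimate.
Table~\ref{tab} compares the argument with the original.

\begin{table}[htbp]
\centering
\caption{Comparison of the Two Proofs}\label{tab}
\small
\begin{tabular}{lll}
\toprule
 & FLP & This paper\\
\midrule
Auxiliary game & $\epsilon$-constrained game & none\\
Fixed point theorem & Kakutani & Brouwer\\
Applied to & sequential best replies & an explicit formula\\
Hypotheses to check & nonempty, convex, closed graph & continuous, bounded by $M$\\
Passed to the limit & optimality in varying strategy sets & a polynomial inequality\\
\bottomrule
\end{tabular}
\end{table}

Some fixed point argument is to be expected, because with one stage and no
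relevant private information the proposition is Nash's existence theorem. The
proof is unchanged if $\chi$ varies with the player, the player's type or the
public history. Like FLP's theorem, it is confined to finitely many types,
actions and stages.

\appendix
\section{Proofs for Sections \ref{sec:model} and \ref{sec:exist}}\label{app}

Each formula below concerns one player $i$ of one type $\theta_i$, and we omit
$\theta_i$ from the conditioning.

\subsection*{Proof of Lemma \ref{lem:rec}}

Separating the first factor of $\rho_i^\chi$ gives
\[
\rho^\chi_i(z|h,\theta,\tau_i)=\sum_{a\in A(h)}\tau_i(a_i|h)\,
\sigma^\chi_{-i}(a_{-i}|h,\theta)\,\rho^\chi_i(z|ha,\theta,\tau_i).
\]
Insert this in \eqref{eq:U}, and use \eqref{eq:bayes} to replace
$\mu_i(\theta_{-i}|h)\,\sigma^\chi_{-i}(a_{-i}|h,\theta)$ by
$\bar\sigma_{-i}(a_{-i}|h)\,\mu_i(\theta_{-i}|ha)$. Summing over $\theta_{-i}$
and $z$ gives the identity. $\blacksquare$

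\subsection*{Proof of Proposition \ref{prop:exist}}

\noindent\textbf{Step 1: A fixed point.}
Fix an integer $k\ge1$. Let $X$ be the cube of score vectors $x$, with one
coordinate $x_i(b|h)\in[-M,M]$ for each player, type, non-terminal history $h$
and action $b\in A_i(h)$. Given $x\in X$, set
\[
\sigma_i(b|h)=\frac{e^{kx_i(b|h)}}{\sum_{c\in A_i(h)}e^{kx_i(c|h)}} .
\]
This profile is totally mixed, so each denominator in \eqref{eq:bayes} is an
average of positive numbers. Starting from the prior, \eqref{eq:bayes} therefore
defines beliefs $\mu$ that are continuous in $x$, and $(\mu,\sigma)\in\Psi^\chi$.
Under this assessment, the value of action $a_i$ is
\[
Q_i(a_i|h)=\sum_{a_{-i}}\bar\sigma_{-i}(a_{-i}|h)\,U_i(\sigma_i|ha)\in[-M,M].
\]
Thus $x\mapsto Q$ is a continuous map of $X$ into itself. By Brouwer's theorem it
has a fixed point $x=Q$. Let $(\mu,\sigma)$ be the associated assessment.

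\bigskip
\noindent\textbf{Step 2: The gain from deviating.}
For any $b,c\in A_i(h)$, the inequality $y\le e^y$ gives
\[
k\,[Q_i(b|h)-Q_i(c|h)]\le e^{k[Q_i(b|h)-Q_i(c|h)]}
=\frac{\sigma_i(b|h)}{\sigma_i(c|h)}\le\frac1{\sigma_i(c|h)} .
\]
Multiply by $\sigma_i(c|h)/k$ and sum over $c$. By Lemma~\ref{lem:rec},
$\sum_c\sigma_i(c|h)Q_i(c|h)=U_i(\sigma_i|h)$, so
\begin{equation}\label{eq:one}
Q_i(b|h)\le U_i(\sigma_i|h)+\frac mk\qquad\text{for every }b\in A_i(h).
\end{equation}
We claim that, for every behavioral strategy $\tau_i$ and every history $h$,
\begin{equation}\label{eq:all}
U_i(\tau_i|h)\le U_i(\sigma_i|h)+(T-|h|)\,\frac mk .
\end{equation}
If $h$ is terminal, the two sides are equal. If the claim holds at every
successor $ha$ of a non-terminal $h$, then Lemma~\ref{lem:rec} and
\eqref{eq:one} give
\[
U_i(\tau_i|h)\le\sum_{b\in A_i(h)}\tau_i(b|h)\,Q_i(b|h)+(T-|h|-1)\frac mk
\le U_i(\sigma_i|h)+(T-|h|)\frac mk .
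\]
The claim follows by backward induction.

\bigskip
\noindent\textbf{Step 3: The limit.}
The assessments obtained for $k=1,2,\dots$ lie in a finite product of simplices,
so a subsequence converges to an assessment $(\mu^*,\sigma^*)$. They belong to
$\Psi^\chi$, so the limit is $\chi$-consistent. For fixed $i$, $\theta_i$, $h$
and $\tau_i$, the gain $U_i(\tau_i|h)-U_i(\sigma_i|h)$ is a polynomial in
$(\mu,\sigma)$. By \eqref{eq:all} it is at most $Tm/k$ at the $k$th assessment,
hence at most $0$ at the limit. Therefore $(\mu^*,\sigma^*)$ is a $\chi$-CSE.
$\blacksquare$

\end{document}
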